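# Pressure obstructions to optimal control chambers for the Stokes problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the optimal value of a distributed control problem for steady Stokes flow, in two or three dimensions, as a function of the wall of the chamber which carries the control. The volume of the chamber is neither constrained nor penalized, and the desired state vanishes near the moving wall. We prove that if a $C^\infty$ piece of this wall cannot be improved by local modifications, then the adjoint shear stress vanishes on it and the adjoint pressure is constant next to it. Suppose also that the desired state is supported in a compact subset, with connected complement, of the uncontrolled cavity, and that the fixed wall contains a flat piece (two non-parallel flat pieces in three dimensions). Then either the optimal control is zero for every chamber, or every connected flow domain can be strictly improved near each smooth point of its moving wall. In three dimensions the improved domain can be taken diffeomorphic to the original one.

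**Keywords:** Stokes equation, optimal control, shape optimization, adjoint pressure, small apertures, nonexistence

## 1. Introduction

Abdelbari, Nachi, Sokolowski and Szulc (2020) considered a Stokes flow driven by a force which acts in a chamber attached to an uncontrolled cavity. They regarded the optimal value of the tracking problem as a function of the wall of the chamber, and computed its shape gradient. Where the desired state vanishes, this gradient is the scalar product of the wall shear stresses of the state and of the adjoint state. The two pressures do not enter it. We ask whether optimality of the chamber nevertheless imposes a condition on the pressures, and whether this condition can be met.

We show that it does, when the volume is free and the desired state vanishes near the moving wall. Next to a smooth optimal wall the adjoint pressure must be constant (Theorem 1). For cavities such as a square or a cube, and desired states supported strictly inside the cavity as in assumption H-2 below, this happens only if the control is useless for every chamber (Theorem 2). In all other cases of this type, an optimal chamber cannot have even one smooth piece of moving wall.

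The mechanism is the following. Two small apertures, leading to a common pocket behind the wall, change the cost by a term proportional to the product of the pressure drops of the state and of the adjoint state. Where the state has nonzero shear, a small bump shifts the pressure at one aperture by a fixed amount of either sign. The bump costs less than the apertures gain, so the adjoint pressure drop has to vanish.

Topological derivatives of optimal values were introduced by Sokołowski and Żochowski (1999). For viscous flows, the insertion and removal of obstacles were studied by Amstutz (2005) and by Guillaume and Hassine (2008), and a Stokes–Darcy model by Abdelbari et al. (2025). The closest variations to ours are the thin ligaments of Nazarov and Sokołowski (2004) and Dapogny (2020), for conductivity and elasticity. Nonexistence caused by fine perforations is classical for scalar Dirichlet problems (Buttazzo and Dal Maso, 1991), while Henrot and Privat (2010) proved existence for a flow problem under a uniform cone condition. We know of no earlier optimality condition of the present kind on the adjoint pressure. The flow through an aperture goes back to Sampson (1891) and Heywood (1976). The conversion of shear into pressure by a protrusion is the principle of the Preston tube (Preston, 1954).

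Section 2 recalls the control problem, and Section 3 compares the optimal values on nested domains. Inward variations are treated in Section 4 and small apertures in Section 5. The necessary condition is proved in Section 6. Section 7 contains the nonexistence theorem and an example.

## 2. Optimal control problem

Let $d\in\{2,3\}$. We fix a bounded Lipschitz domain $D\subset\mathbb R^d$, the *cavity*, and a nonempty relatively open *interface* $\Sigma\subset\partial D$. A bounded open set $\Omega$ is *admissible* if $D\subset\Omega$ and $\Omega\cap\partial D=\Sigma$. Its *chamber* is $\omega=\Omega\setminus\overline D$, and $\chi$ denotes the characteristic function of $\mathbb R^d\setminus\overline D$.

For a bounded open set $O$ put
$$V(O)=\{v\in H^1_0(O)^d:\ \operatorname{div}v=0\}.$$
Such fields are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mathbb R^d)$, and we set $(v,v')_1=\int\nabla v:\nabla v'$ and $\|v\|_1=\|\nabla v\|$.

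Given $u_d\in L^2(\mathbb R^d)^d$ and $\alpha>0$, the shape functional is
$$\mathcal J(\Omega)=\min_{z\in L^2(\omega)^d}\ \frac12\int_\Omega|u-u_d|^2+\frac\alpha2\int_\omega|z|^2,$$
where $u\in V(\Omega)$ satisfies $(u,v)_1=(\chi z,v)$ for all $v\in V(\Omega)$. The viscosity is taken equal to one, which amounts to rescaling $z$ and $\alpha$.

Put $\beta=1/\alpha$. The optimal control is $z=-\beta\chi w$, where $(u,w)\in V(\Omega)^2$ is the unique solution of
$$(u,v)_1+\beta(\chi w,v)=0,\qquad (w,v)_1=(u-u_d,v),\qquad v\in V(\Omega),\tag{2.1}$$
see Lions (1971). There are pressures $p,q\in L^2_{loc}(\Omega)$ such that
$$-\Delta u+\nabla p=-\beta\chi w,\qquad-\Delta w+\nabla q=u-u_d .\tag{2.2}$$
Testing (2.1) with $w$ and with $u$ gives
$$\mathcal J(\Omega)=\frac12\int_\Omega|u_d|^2-\frac12(u_d,u).\tag{2.3}$$

**Lemma 1.** *Suppose that $e,f\in V(O)$ satisfy*
$$(e,v)_1+\beta(\chi f,v)=(F,v),\qquad(f,v)_1-(e,v)=(G,v),\qquad v\in V(O).$$
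*Then $\|e\|_1+\|f\|_1\le c(\|F\|+\|G\|)$, where $c$ depends only on $\beta$ and on a bound for the diameter of $O$.*

**Proof.** Testing with $f$ and $e$ respectively gives $\|e\|^2+\beta\|\chi f\|^2=(F,f)-(G,e)$. The second equation gives $\|f\|_1\le c(\|e\|+\|G\|)$. Hence $\|e\|+\|\chi f\|\le c(\|F\|+\|G\|)$, and the two equations yield the claim. ∎

We use three classical facts. For the first two see Galdi (2011, Sections III.3, III.4 and IV.5), and for the third see Henrot and Pierre (2005, Chapter 3).

**(B)** Let $G$ be a connected finite union of bounded Lipschitz domains. Every $f\in L^2(G)$ of mean zero is the divergence of some $\mathsf b\in H_0^1(G)^d$ with $\|\nabla\mathsf b\|\le c\|f\|$. Dually, $\|\pi\|_{L^2(G)}\le c\|\nabla\pi\|_{H^{-1}(G)}$ if $\pi$ has mean zero. Solenoidal test fields are dense in $V(G)$. If $G$ is star-shaped with respect to a ball, $c$ depends only on the ratio of the diameters of $G$ and of the ball.

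**(R)** Near a smooth piece of the boundary, the Sobolev norms of a Stokes solution are bounded locally in terms of its $H^1\times L^2$ norm and the corresponding norms of the force and the boundary data.

**(C)** A function in $H^1(\mathbb R^d)$ belongs to $H^1_0(O)$ if and only if it vanishes quasi-everywhere outside $O$. Points in $\mathbb R^2$ and smooth curves in $\mathbb R^3$ have zero capacity.

## 3. Shape perturbation of the optimality system

### 3.1. Perturbed domains

We assume that the admissible domain $\Omega$ has a smooth piece of moving wall, in the following sense.

**H-1:** In suitable Cartesian coordinates $(x',y)$ there is a cylinder $C=\{|x'|<R,\ |y|<R\}$ such that $\overline C\cap\overline D=\emptyset$, $u_d=0$ in $C$, and $\Omega\cap C=\{(x',y)\in C:y>\gamma(x')\}$. Here $\gamma$ is $C^\infty$ on the closed disc and $|\gamma|<R/2$.

Let $S=\partial\Omega\cap C$ and let $n$ be the outer normal. By (R), the functions $u,w,p,q$ are smooth up to $S$. The pressures are harmonic in $\Omega\cap C$. The shear stresses
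$$a=\partial_nu,\qquad b=\partial_nw$$
are tangent to $S$.

**Remark 1.** The second level adjoint system (6.39) of Abdelbari et al. (2020) is solved by $(\pi,\varrho)=(-w,0)$. Their shape gradient (6.41) therefore equals $a\cdot b$ on $S$.

Suppose that $a=0$ on an open piece of $S$. There $D^2u=\partial_n^2u\otimes n\otimes n$, and $\partial_n^2u\cdot n=\partial_n\operatorname{div}u=0$. The same applies to $w$, so (2.2) gives, on open pieces of $S$,
$$a=0\ \Rightarrow\ \nabla p=\partial_n^2u,\ \ \partial_np=0;\qquad b=0\ \Rightarrow\ \nabla q=\partial_n^2w,\ \ \partial_nq=0.\tag{3.1}$$

All perturbations are made in a small cylinder $Z\Subset C$, centred at a point of $S$ and with axis normal to $S$. We again write the wall in $Z$ as $y=\gamma(x')$, with $|\nabla\gamma|\le1/20$. Let $h\ge0$ be smooth and compactly supported in the base of $Z$, with $|\nabla h|\le1/20$. Denote by $S_h$ the graph of $\gamma+h$, and by $Z_h^+$ and $Z_h^-$ the open parts of $Z$ above and below it. The constants in (B) for $Z_h^\pm$ do not depend on $h$.

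We put
$$\Omega_h=(\Omega\setminus Z)\cup Z_h^+,\qquad\Omega_h^H=\Omega_h\cup H\cup Z_h^- .$$
Here $H\Subset S_h$ consists of one or two smooth open discs (intervals if $d=2$) with disjoint closures. Thus $Z_h^-$ is a pocket which communicates with $\Omega_h$ only through the *apertures* $H$. For $h=0$ we write $\Omega^H$.

### 3.2. Comparison of optimal values

Let $O_1\subset O_2$ be admissible and coincide with $\Omega$ outside $C$. Let $(u_i,w_i)$ solve (2.1) on $O_i$, and put $\varphi=u_2-u_1$, $\psi=w_2-w_1$. For $v\in V(O_2)$ define
$$\ell_u(v)=(u_1,v)_1+\beta(\chi w_1,v),\qquad\ell_w(v)=(w_1,v)_1-(u_1-u_d,v).$$
Then
$$(\varphi,v)_1+\beta(\chi\psi,v)=-\ell_u(v),\qquad(\psi,v)_1-(\varphi,v)=-\ell_w(v).\tag{3.2}$$

**Lemma 2.** *We have*
$$\mathcal J(O_2)-\mathcal J(O_1)=(\varphi,\psi)_1-\tfrac12\|\varphi\|^2+\tfrac\beta2\|\chi\psi\|^2.\tag{3.3}$$
*Define $\Phi,\Psi\in V(O_2)$ in either of the following ways:*

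*(i) $\Phi=(I-\Pi)u_2$ and $\Psi=(I-\Pi)w_2$, where $\Pi$ is the $(\cdot,\cdot)_1$-orthogonal projection onto $V(O_1)$;*

*(ii) $(\Phi,v)_1=-\ell_u(v)$ and $(\Psi,v)_1=-\ell_w(v)$ for all $v\in V(O_2)$.*

*Then, with constants independent of $O_1$ and $O_2$,*
$$\|\varphi-\Phi\|_1+\|\psi-\Psi\|_1\le c(\|\Phi\|+\|\Psi\|),\tag{3.4}$$
$$\mathcal J(O_2)-\mathcal J(O_1)=(\Phi,\Psi)_1+O(\|\Phi\|^2+\|\Psi\|^2).\tag{3.5}$$

**Proof.** Consider the symmetric form
$$\mathcal B((u,w),(v,s))=(u,v)-\beta(\chi w,s)-(u,s)_1-(w,v)_1 .$$
The pair $X_i=(u_i,w_i)$ satisfies $\mathcal B(X_i,(v,s))=(u_d,v)$ on $V(O_i)^2$. Hence $\mathcal B(X_2-X_1,X_1)=0$. By (2.3),
$$\mathcal J(O_2)-\mathcal J(O_1)=-\tfrac12\mathcal B(X_2,X_2-X_1)=-\tfrac12\mathcal B(X_2-X_1,X_2-X_1),$$
which is (3.3).

The fields $e=\varphi-\Phi$ and $f=\psi-\Psi$ solve the system of Lemma 1 with $F=-\beta\chi\Psi$ and $G=\Phi$. This holds on $O_1$ in case (i) and on $O_2$ in case (ii), and proves (3.4).

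In case (i), $(e,\Psi)_1=(f,\Phi)_1=0$. In case (ii), $(e,\Psi)_1=-\beta(\chi\psi,\Psi)$ and $(f,\Phi)_1=(\varphi,\Phi)$. In both cases (3.5) follows from (3.3) and (3.4). ∎

**Lemma 3.** *Let $O_1=\Omega_h$ and $O_2=\Omega_h^H$, and let $a,b,p,q$ refer to $\Omega_h$. Every $v\in V(O_2)$ satisfies $\int_Hv\cdot n=0$, and*
$$\ell_u(v)=\int_H(a-pn)\cdot v,\qquad\ell_w(v)=\int_H(b-qn)\cdot v.\tag{3.6}$$
*If $h=0$, and if $a=0$ and $p$ is constant on $H$, then $\mathcal J(\Omega^H)\le\mathcal J(\Omega)$. Equality then implies $u=w=0$ in $\Omega\cap C$.*

**Proof.** The flux vanishes by the divergence theorem in $Z_h^-$. Take $\eta\in C_c^\infty(Z)$ equal to one near $\overline H$. Correcting $\eta v$ by (B), we obtain a solenoidal field $v_1$ on $Z_h^+$ which equals $v$ on $H$ and vanishes on the rest of $\partial Z_h^+$. Since $v|_{\Omega_h}-v_1\in V(\Omega_h)$, we may replace $v$ by $v_1$ in the integrals over $\Omega_h$ which define $\ell_u$ and $\ell_w$. Green's formula then gives (3.6).

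Under the last hypothesis $\ell_u=0$. Taking $v=\psi$ in the first equation of (3.2) and using (3.3), we get
$$\mathcal J(\Omega^H)-\mathcal J(\Omega)=-\tfrac12\|\varphi\|^2-\tfrac\beta2\|\chi\psi\|^2 .$$
If this vanishes, $(u_2,w_2)=(u,w)$ in $C$, so $u_2=w_2=0$ in the pocket. By (2.2), both fields are annihilated by the elliptic operator $\Delta(\Delta^2+\beta)$ in the connected open set $\Omega^H\cap C$. They are therefore analytic there, and vanish identically. ∎

### 3.3. Smooth competitors

An admissible set is a *smooth competitor* if it coincides with $\Omega$ outside a compact subset of $C$ and has $C^\infty$ boundary in $C$. If $d=3$, we also require it to be the image of $\Omega$ under a diffeomorphism of $\mathbb R^3$ equal to the identity outside $C$. This diffeomorphism need not be $C^1$-close to the identity. Every $\Omega_h$ is a smooth competitor.

**Lemma 4.** *$\mathcal J(\Omega_h^H)$ is a limit of values of $\mathcal J$ at smooth competitors.*

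**Proof.** Let $O_k$ and $O$ be admissible and coincide with $\Omega$ outside $C$. Suppose that weak limits of elements of $V(O_k)$ belong to $V(O)$, and that each element of a dense subset of $V(O)$ belongs to $V(O_k)$ for large $k$. By Lemma 1 we can pass to the limit in (2.1), and (2.3) gives $\mathcal J(O_k)\to\mathcal J(O)$. We use this twice.

If $d=3$ and there are two apertures, join them by a smooth arc in $S_h$. Choose smooth discs $H_k\subset S_h$ decreasing to the union of $\overline H$ and the arc. By (C), $\bigcap_kV(\Omega_h^{H_k})=V(\Omega_h^H)$. So for $d=3$ we may assume that there is only one aperture.

Put $O=\Omega_h^H$ and take slightly larger concentric cylinders $Z\Subset Z'\Subset Z''\Subset C$. Push the boundary of $O$ slightly inward, within a fixed compact subset of $Z'$, and round its edges. This gives sets $O_k\subset O$, with smooth boundary in $C$, which eventually contain each compact subset of $O$. For $d=3$, the set $O_k$ arises from $\Omega$ by displacing the wall and attaching a ball through one neck. This is an isotopy supported in $C$, so $O_k$ is a smooth competitor in both dimensions.

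By a cutoff and (B) in $\Omega\cap(Z''\setminus\overline{Z'})$, every $v\in V(O)$ is the sum of a field vanishing in $Z'$ and a field in $V(O\cap Z'')$. The first belongs to every $V(O_k)$. By (B), the second is a limit of solenoidal test fields in $O$. Hence $\mathcal J(O_k)\to\mathcal J(O)$. ∎

## 4. Inward variations of the wall

**Lemma 5.** *Let $x_0\in S$ and assume one of the following:*

*(1) $a\cdot b>0$ at $x_0$;*

*(2) $a=b=0$ on $S$ near $x_0$, and $\nabla p\cdot\nabla q>0$ at $x_0$.*

*Then $\mathcal J(\Omega_{th})<\mathcal J(\Omega)$ for some $h$ and all small $t>0$.*

**Proof.** Let $k=1$ in case (1) and $k=2$ in case (2). Near $x_0$ we have $\nabla u:\nabla w\ge c\,\operatorname{dist}(\cdot,S)^{2k-2}$ with $c>0$, by (3.1) when $k=2$. For a nonzero $h$ supported near $x_0$, it follows that
$$\int_{\Omega\setminus\Omega_{th}}\nabla u:\nabla w\ge c\,t^{2k-1}.$$

The function $g_t(x')=u(x',\gamma(x')+th(x'))$ has compact support and $C^1$ norm $O(t^k)$. Its flux through $S_{th}$ is zero. Multiply it by a fixed cutoff in $y$ and correct the divergence by (B). This gives a field $E$ on $\Omega_{th}$ with $\|E\|_{H^1}=O(t^k)$ and $u|_{\Omega_{th}}-E\in V(\Omega_{th})$.

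Apply Lemma 2(i) to $\Omega_{th}\subset\Omega$. We have $\Phi=u$ on $\Omega\setminus\Omega_{th}$. By the minimizing property of the projection, $\|\nabla\Phi\|_{L^2(\Omega_{th})}\le\|\nabla E\|_{L^2(\Omega_{th})}$. Poincaré's inequality for $\Phi-E$ then gives $\|\Phi\|=O(t^k)$. The same holds for $\Psi$. Therefore
$$\mathcal J(\Omega)-\mathcal J(\Omega_{th})=\int_{\Omega\setminus\Omega_{th}}\nabla u:\nabla w+O(t^{2k})>0$$
for small $t$. ∎

We next consider a small bump. Let $Z$ be centred at $x_1=0\in S$. Fix a nonzero even function $h\in C_c^\infty(\mathbb R^{d-1})$ with $h\ge0$ and $|\nabla h|\le1/20$, and put $h_r=rh(\cdot/r)$. Quantities with the index $r$ refer to $\Omega_{h_r}$.

**Lemma 6.** *Assume that $a(x_1)\ne0$ and $b(x_1)=0$. Then*
$$\mathcal J(\Omega_{h_r})-\mathcal J(\Omega)=o(r^d).\tag{4.1}$$
*There are a number $m>0$, points $x_r^\pm\in S_{h_r}$ tending to $x_1$, and a normalization of the pressures with the following properties as $r\to0$.*

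*(a) The normals at $x_r^\pm$ converge. Uniformly on $S_{h_r}$ within any distance $o(r)$ of $x_r^\pm$, the vector $a_r$ converges to a constant, and*
$$b_r\to0,\qquad p_r\to p(x_1)\pm m,\qquad q_r\to q(x_1).$$

*(b) $(a_r,b_r,p_r,q_r)\to(a,b,p,q)$ locally uniformly on $(S\cap Z)\setminus\{x_1\}$.*

*The same statement holds with $(a,p)$ and $(b,q)$ interchanged.*

**Proof.** *Step 1: the cost of the bump.* Let $\Pi_r$ be the projection of $V(\Omega)$ onto $V(\Omega_{h_r})$, and let $\Lambda_r=\{x\in Z:0<y-\gamma<2h_r\}$. Put
$$\theta=\min\{1,((y-\gamma)/h_r-1)_+\}\ \text{ in }\Lambda_r,\qquad\theta=1\ \text{ elsewhere in }\Omega.$$
Then $|\nabla\theta|\le c/(y-\gamma)$ in $\Lambda_r$. For $v\in V(\Omega)$, correct the divergence of $\theta v$ by (B) in $Z_{h_r}^+$. Hardy's inequality on the vertical segments of $\Lambda_r$ gives
$$\|(I-\Pi_r)v\|_1\le c\|\nabla v\|_{L^2(\Lambda_r)}.\tag{4.2}$$
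Since $|\Lambda_r|=O(r^d)$ and $\nabla w(x_1)=0$, the fields of Lemma 2(i) satisfy $\|\Phi\|_1=O(r^{d/2})$ and $\|\Psi\|_1=o(r^{d/2})$.

The Stokes solution operator $\mathcal S:L^2\to V(\Omega)$ is compact, so $\|\nabla\mathcal Sf\|_{L^2(\Lambda_r)}\to0$ uniformly for $\|f\|\le1$. By (4.2),
$$\|\Phi\|^2=((I-\Pi_r)\mathcal S\Phi,\Phi)_1\le o(1)\,\|\Phi\|\,\|\Phi\|_1 .$$
Thus $\|\Phi\|+\|\Psi\|=o(r^{d/2})$, and (3.5) gives (4.1).

*Step 2: the limit flow.* By (3.4), the differences $\varphi=u-u_r$ and $\psi=w-w_r$ are $O(r^{d/2})$ in $H^1$. Normalize $p-p_r$ and $q-q_r$ to have mean zero on $Z_{h_r}^+$. By (B), they are $O(r^{d/2})$ in $L^2(Z_{h_r}^+)$. Now (R) proves (b).

Consider the rescaled pairs
$$\big(r^{-1}\varphi(rX),\,(p-p_r)(rX)\big),\qquad\big(r^{-1}\psi(rX),\,(q-q_r)(rX)\big).$$
Their velocity gradients and pressures are bounded in $L^2$. They solve Stokes systems coupled by zero-order terms with coefficients $O(r^2)$. The rescaled domains converge smoothly on bounded sets to $F=\{(X',Y):Y>h(X')\}$. The boundary data converge smoothly to $Ya_1$ and to $0$ respectively, where $a_1=\partial_yu(x_1)$ is a nonzero horizontal vector.

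By (R), subsequences converge smoothly on bounded sets, up to the boundary. The limits are homogeneous Stokes solutions in $F$ with velocity gradient and pressure in $L^2(F)$. Such a solution is determined by its boundary values: by Hardy's inequality, the difference of two velocities is a limit of test fields in the gradient norm, so it can be used as a test function. Hence the whole family converges. The second limit is zero, and we call the first $(G,\pi)$.

*Step 3: $\pi$ takes both signs on $\partial F$.* Since $h$ is even, uniqueness gives $\pi(-X',Y)=-\pi(X',Y)$. It is therefore enough to exclude that $\pi=0$ on $\partial F$.

In that case the zero extension of $|\pi|$ is subharmonic and square integrable, so $\pi=0$. Then $G$ is harmonic. Its components orthogonal to $a_1$ have zero boundary values, hence $G=g\,a_1$ with $g$ harmonic and $g=Y$ on $\partial F$. The condition $\operatorname{div}G=0$ says that $a_1\cdot\nabla g=0$. As $\nabla g\in L^2(F)$, this forces $g$ to be constant in $\{Y>\max h\}$, and so in all of $F$ by analyticity. This contradicts $g=h$ on $\partial F$.

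Choose $m>0$ and $X^\pm\in\partial F$ with $\pi(X^\pm)=\mp m$. Let $x_r^\pm$ be the point of $S_{h_r}$ whose horizontal coordinate is $r$ times that of $X^\pm$. Then (a) follows from Step 2. The proof with the two pairs interchanged is identical. ∎

## 5. Sensitivity with respect to small apertures

Let $A\subset\mathbb R^{d-1}$ be an open ellipse centred at the origin (an interval if $d=2$). Put
$$\mathcal Y_A=\{G\in H^1_{loc}(\mathbb R^d)^d:\ \nabla G\in L^2,\ \operatorname{div}G=0,\ G=0\text{ on }\{Y=0\}\setminus A\},$$
and $\mathsf m(G)=\int_AG(X',0)\,dX'$.

**Lemma 7.** *There are a positive definite symmetric matrix $N_A$ and a number $\nu_A>0$ such that, for every $T=(T',T_d)\in\mathbb R^d$,*
$$\max_{G\in\mathcal Y_A}\{2T\cdot\mathsf m(G)-\|\nabla G\|^2\}=T'\cdot N_AT'+\nu_AT_d^2 .\tag{5.1}$$
*If $d=3$, the ellipse can be chosen so that $N_A$ has distinct eigenvalues.*

**Proof.** The map $\mathsf m$ is bounded, by the Poincaré and trace inequalities. The least energy of a solenoidal field with trace $g=(g',g_d)$ on $\{Y=0\}$ is
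$$(2\pi)^{1-d}\int\Big(\overline{\hat g'}\cdot\sigma(\xi)\hat g'+4|\xi||\hat g_d|^2\Big)d\xi,\qquad\sigma(\xi)=2|\xi|\Big(I+\frac{\xi\otimes\xi}{|\xi|^2}\Big).$$
Indeed, the symbol of this form is the inverse of the single layer symbol $(2\pi)^{-1}\int|k|^{-2}(I-|k|^{-2}k\otimes k)\,dk_d$, where $k=(\xi,k_d)$. The tangential and normal components decouple, and every $g\in C_c^\infty(A)^d$ has finite energy. This proves (5.1).

For the last claim we use the classical constancy property of ellipses (compare Eshelby, 1957). Let $A$ be the image of the unit disc under $L=\operatorname{diag}(1,l)$, and put $g_0=(1-|L^{-1}X'|^2)_+^{1/2}$. The Radon transform of $(1-|x|^2)_+^{1/2}$ is $\frac\pi2(1-t^2)_+$, whose second derivative is constant for $|t|<1$. Fourier inversion in polar coordinates therefore gives, for a constant vector $e$,
$$\sigma(D)(g_0e)=Me\quad\text{in }A,\qquad M=\frac14\int_{|\vartheta|=1}\sigma(L^{-1}\vartheta)\,d\vartheta .$$
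Thus the maximizer in (5.1) has tangential trace $g_0M^{-1}T'$, and $N_A=(\int g_0)M^{-1}$. Finally, $M\to\operatorname{diag}(4,2)$ as $l\to\infty$. ∎

Consider walls $S_{h_k}$ and radii $\rho_k\to0$ such that $\rho_k\|D^2h_k\|_\infty\to0$. Choose one or two sequences of points $x_k^j\in S_{h_k}$, converging to distinct points of $Z$. At these points choose convergent orthonormal frames whose last vector is $n$. Let $H_k^j$ be the piece of the wall near $x_k^j$ whose orthogonal projection on the tangent plane is $\rho_kA$. Put $H_k=\bigcup_jH_k^j$.

**Lemma 8.** *Suppose that the shear stresses and pressures of $\Omega_{h_k}$ converge uniformly on $H_k^j$ to constants $a_j,b_j,p_j,q_j$, the vectors being written in the chosen frames. Then*
$$\mathcal J(\Omega_{h_k}^{H_k})-\mathcal J(\Omega_{h_k})=\rho_k^d\Big[\sum_ja_j\cdot N_Ab_j+\frac{\nu_A}2(p_1-p_2)(q_1-q_2)+o(1)\Big].\tag{5.2}$$
*For one aperture the pressure term is absent.*

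**Proof.** We omit the index $k$. Let $\ell$ be a fixed linear combination of $\ell_u$ and $\ell_w$, and let $\Xi\in V(\Omega_h^H)$ represent it in $(\cdot,\cdot)_1$. By (3.6), the density of $\ell$ converges uniformly on $H^j$ to a vector $T_j$. Define
$$\mathcal Q=\max\Big\{\sum_j\big(2T_j\cdot\mathsf m(G^j)-\|\nabla G^j\|^2\big):\ G^j\in\mathcal Y_A,\ \sum_j\mathsf m_d(G^j)=0\Big\}.$$
By (5.1),
$$\mathcal Q=\sum_jT_j'\cdot N_AT_j'+\frac{\nu_A}2(T_{1,d}-T_{2,d})^2,$$
without the last term for one aperture. We claim that
$$\|\Xi\|_1^2=\rho^d(\mathcal Q+o(1)),\qquad\|\Xi\|^2=o(\rho^d).\tag{5.3}$$
Formula (5.2) follows from (5.3) by polarization and Lemma 2(ii).

*Step 1: change of variables.* In the frame at $x^j$, write the wall as the graph of $\gamma^j$, with $\gamma^j(0)=0$ and $\nabla\gamma^j(0)=0$. Put
$$\Theta_j(X)=(\rho X',\rho Y+\gamma^j(\rho X')),\qquad(\mathcal P_jG)\circ\Theta_j=D\Theta_j\,G .$$
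The Jacobian of $\Theta_j$ is constant, and $\mathcal P_j$ is a multiple of the Piola transformation. Hence
$$(\operatorname{div}\mathcal P_jG)\circ\Theta_j=\operatorname{div}G,\qquad\int_{H^j}\mathcal P_jG\cdot n=\rho^d\,\mathsf m_d(G).$$
The curvature assumption gives $\rho^{-1}D\Theta_j\to I$ in $C^1_{loc}$. So, for every fixed ball $B\supset A$ and uniformly for $G$ bounded in $H^1(B)$,
$$\int_{\Theta_j(B)}|\nabla\mathcal P_jG|^2=\rho^d\Big(\int_B|\nabla G|^2+o(1)\Big),\tag{5.4}$$
and the contribution of $H^j$ to $\ell(\mathcal P_jG)$ is $\rho^d(T_j\cdot\mathsf m(G)+o(1))$.

*Step 2: upper bound.* Fields in $V(\Omega_h^H)$ vanish on the wall outside $H$. The rescaled Poincaré and trace inequalities give $|\ell(v)|\le c\rho^{d/2}\|v\|_1$, and so $\|\Xi\|_1=O(\rho^{d/2})$.

The fields $\mathcal P_j^{-1}\Xi$ are therefore bounded in $H^1_{loc}$. Along subsequences they converge weakly to fields $G^j\in\mathcal Y_A$, and $\sum_j\mathsf m_d(G^j)=0$ by Lemma 3. We have $\|\Xi\|_1^2=2\ell(\Xi)-\|\Xi\|_1^2$. By (5.4) and lower semicontinuity, $\limsup\rho^{-d}\|\Xi\|_1^2\le\mathcal Q$.

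*Step 3: lower bound.* Let $G^j$ realize $\mathcal Q$ and let $0<\varepsilon<1$. Since $G^j$ vanishes on the plane outside $A$, Poincaré's inequality holds on large annuli. Cutting off on such an annulus gives compactly supported fields $\widetilde G^j$, equal to $G^j$ near $\overline A$, with $\|\nabla(\widetilde G^j-G^j)\|\le\varepsilon$.

By (C), the field $v^0=\sum_j\mathcal P_j\widetilde G^j$ belongs to $H_0^1(\Omega_h^H)^d$ for large $k$. It satisfies $\|\operatorname{div}v^0\|\le c\varepsilon\rho^{d/2}$. Its total flux through $H$ is zero, so its divergence has mean zero on each of $Z_h^+$ and $Z_h^-$. Applying (B) on these two sets, we obtain $v\in V(\Omega_h^H)$ with $v=v^0$ on $H$ and $\|v-v^0\|_1\le c\varepsilon\rho^{d/2}$. Consequently
$$\|\Xi\|_1^2-\|\Xi-v\|_1^2=2\ell(v)-\|v\|_1^2\ge\rho^d(\mathcal Q-c\varepsilon+o(1)).$$
Together with Step 2, this proves the first part of (5.3). It also gives $\|\Xi-v\|_1^2\le(c\varepsilon+o(1))\rho^d$. For fixed $\varepsilon$ we have $\|v^0\|=O(\rho^{1+d/2})$. Poincaré's inequality now yields $\limsup\rho^{-d}\|\Xi\|^2\le c\varepsilon$, which proves the second part. ∎

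## 6. Necessary condition of optimality

The first main result of this paper is the following.

**Theorem 1.** *Assume **H-1**. If $\mathcal J(\Omega)\le\mathcal J(\Omega')$ for every smooth competitor $\Omega'$, then*
$$\partial_nw=0\ \text{ on }S,\qquad q\ \text{ is constant in }\Omega\cap C.\tag{6.1}$$
*Conversely, (6.1) implies $\mathcal J(\Omega)\le\mathcal J(O)$ for every admissible $O\supset\Omega$ which coincides with $\Omega$ outside a compact subset of $C$.*

**Proof.** By Lemma 4, none of the domains $\Omega_h$ and $\Omega_h^H$ has a smaller cost than $\Omega$.

*Step 1: at each point of $S$, $a=0$ or $b=0$.* Lemma 5 gives $a\cdot b\le0$. Lemma 8, with $h_k=0$ and one aperture, gives $a\cdot N_Ab\ge0$ in every frame. This settles the case $d=2$.

For $d=3$, choose $A$ so that $N_A$ has eigenvalues $n_1\ne n_2$. For every unit tangent vector $\tau$,
$$n_1(a\cdot\tau)(b\cdot\tau)+n_2(a\cdot\tau^\perp)(b\cdot\tau^\perp)\ge0 .$$
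Adding the inequalities for $\tau$ and $\tau^\perp$ gives $a\cdot b\ge0$, hence $a\cdot b=0$. The two inequalities then read $\pm(n_1-n_2)(a\cdot\tau)(b\cdot\tau)\ge0$. So the product of the linear forms $a\cdot\tau$ and $b\cdot\tau$ vanishes identically, and one of them is zero.

*Step 2: if $a(x_1)\ne0$, then $q$ is constant on $S$ near $x_1$.* By Step 1, $b=0$ near $x_1$. Let $m$ be given by Lemma 6. Take $x_2\in S\cap Z$ so close to $x_1$ that $b(x_2)=0$ and $|p(x_2)-p(x_1)|<m$. If $q(x_2)\ne q(x_1)$, one choice of sign gives
$$\kappa:=\big(p(x_1)\pm m-p(x_2)\big)\big(q(x_1)-q(x_2)\big)<0 .$$
By (4.1), we can choose $\rho=o(r)$ such that $\mathcal J(\Omega_{h_r})-\mathcal J(\Omega)=o(\rho^d)$. Since $\|D^2h_r\|_\infty=O(1/r)$, Lemma 8 applies to apertures of size $\rho$ at $x_r^\pm$ and $x_2$. Both limits of the adjoint shear are zero, so
$$\mathcal J(\Omega_{h_r}^H)-\mathcal J(\Omega)=\rho^d\big(\tfrac12\nu_A\kappa+o(1)\big)<0 .$$
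This is a contradiction. In the same way, if $b(x_1)\ne0$, then $p$ is constant on $S$ near $x_1$.

*Step 3: $b=0$ on $S$.* Suppose first that
$$a=0\text{ and }p\text{ is constant on some nonempty open piece of }S.\tag{6.2}$$
Lemma 3 and optimality give $u=w=0$ in $\Omega\cap C$. Then $\nabla q=0$ there, and (6.1) holds. We may thus assume from now on that (6.2) fails. If $b(x_1)\ne0$ at some point, Steps 1 and 2 give (6.2). Hence $b=0$ on $S$.

*Step 4: $q$ is constant on an open piece of $S$.* If $a$ is not identically zero, this is Step 2. Otherwise $a=b=0$ on $S$. Lemma 8, with $h_k=0$ and two apertures, gives
$$\big(p(x_1)-p(x_2)\big)\big(q(x_1)-q(x_2)\big)\ge0$$
for nearby points of $S$. Therefore $(\tau\cdot\nabla p)(\tau\cdot\nabla q)\ge0$ for every tangent vector $\tau$.

Both gradients are tangent by (3.1), and $\nabla p\cdot\nabla q\le0$ by Lemma 5. Summing over an orthonormal tangent basis containing $\tau$, we see that each of these products vanishes. So at each point $\nabla p=0$ or $\nabla q=0$. Since (6.2) fails, $\nabla q=0$ on $S$.

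*Step 5: conclusion.* By Step 3 and (3.1), $\partial_nq=0$ on $S$. The harmonic function $q$ thus has the Cauchy data of a constant on an open piece of $S$. It is therefore constant in $\Omega\cap C$, which proves (6.1).

*Step 6: the converse.* Normalize $q=0$ in $\Omega\cap C$. By (6.1), the zero extension of $w$ satisfies $-\Delta w=u$ in all of $C$. So the expression defining $\ell_w$ vanishes on $H_0^1(C)^d$, as well as on $V(\Omega)$.

Let $v\in V(O)$, and take $\eta\in C_c^\infty(C)$ equal to one near the closure of $O\setminus\Omega$. Correcting $(1-\eta)v$ by (B) in $\Omega\cap C$ shows that $v\in V(\Omega)+H_0^1(C)^d$. Hence $\ell_w=0$ on $V(O)$. Now (3.2) and (3.3) give
$$\mathcal J(O)-\mathcal J(\Omega)=\tfrac12\|\varphi\|^2+\tfrac\beta2\|\chi\psi\|^2\ge0.\qquad∎$$

**Remark 2.** Stationarity gives the single equation $a\cdot b=0$ for the unknown wall. Condition (6.1) says that the whole adjoint traction $b-qn$ vanishes, for a suitable normalization of $q$. This amounts to $d$ equations for the same unknown.

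## 7. Nonexistence of optimal chambers

### 7.1. Cavities with flat pieces of wall

A *flat piece* of the fixed wall is the flat face of a half-ball $B\cap D$, where $B$ is a ball centred on $\partial D$ and disjoint from $\overline\Sigma$.

**H-2:** The desired state vanishes outside a compact set $K\subset D$ with connected complement, and the fixed wall has $d-1$ flat pieces with linearly independent normals.

For example, this holds for a square or a cube with $\Sigma$ contained in one face, and any $u_d$ with compact support in the cavity.

**Theorem 2.** *Assume **H-2**.*

*(i) Suppose that*
$$u_d=\Delta w_0-\nabla q_0,\qquad\operatorname{div}w_0=0,\tag{7.1}$$
*for some $w_0\in H^1(\mathbb R^d)^d$ and $q_0\in L^2(\mathbb R^d)$ supported in $K$. Then the optimal control is zero and $\mathcal J=\frac12\|u_d\|^2$ for every admissible domain.*

*(ii) Otherwise, for every connected admissible $\Omega$ and every cylinder $C$ satisfying **H-1**, there is a smooth competitor $\Omega'$ with $\mathcal J(\Omega')<\mathcal J(\Omega)$.*

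**Proof.** Under (7.1), the pair $(0,w_0)$ solves (2.1) on every admissible domain, and $\chi w_0=0$. This proves (i). For (ii), we assume that no smooth competitor is better than $\Omega$, and deduce (7.1).

*Step 1: the adjoint pressure is supported in $K$.* The sets $\Omega\setminus K$ and $D\setminus K$ are connected. This follows from the Mayer–Vietoris sequence for the cover of $\mathbb R^d$ by $\mathbb R^d\setminus K$ and $\Omega$, respectively $D$. The pressure $q$ is harmonic in $\Omega\setminus K$, and constant in $\Omega\cap C$ by Theorem 1. We may therefore assume that $q$ is supported in $K$.

The distribution $f=u_d+\nabla q\in H^{-1}(\mathbb R^d)^d$ is supported in $K$. By (2.2),
$$\Delta w=f-u,\qquad\operatorname{div}f=0,\qquad\Delta u=\nabla p,\qquad\Delta p=0\qquad\text{in }D.$$

*Step 2: an identity at a flat piece.* Choose Cartesian coordinates in which a flat piece lies in $\{y=0\}$. Let $U$, $W$ and $f_y$ be the $y$-components of $u$, $w$ and $f$. By (R), the solution is smooth up to the flat piece. The boundary conditions and incompressibility give
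$$U=\partial_yU=W=\partial_yW=0\quad\text{on the flat piece}.$$
Since $\Delta W=-U$ nearby, also $\partial_y^2W=\partial_y^3W=0$ there. Hence the distribution
$$P=\partial_y^2W+\tfrac12\,y\,\partial_yU+\tfrac14U-\tfrac18\,y^2\partial_yp$$
is smooth near the flat piece, and has zero Cauchy data on it.

In $D$ we have $\Delta U=\partial_yp$, and so
$$\Delta(y\,\partial_yU)=2\partial_y^2U+y\,\partial_y^2p,\qquad\Delta(y^2\partial_yp)=2\partial_yp+4y\,\partial_y^2p .$$
These identities give $\Delta P=\partial_y^2f_y$ in $D$. Thus $P$ is harmonic in the connected set $D\setminus K$, and it vanishes there by unique continuation.

It follows that $\partial_y^2f_y$ is the Laplacian of a compactly supported distribution. It therefore annihilates all harmonic polynomials. A directional derivative maps the space of harmonic polynomials onto itself, so $f_y$ annihilates them too.

*Step 3: the remaining component.* By H-2 and Step 2, the components of $f$ in some hyperplane $e^\perp$, with $|e|=1$, annihilate all harmonic polynomials. For such a polynomial $g$,
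$$0=\langle f,\nabla g\rangle=\langle f\cdot e,\partial_eg\rangle .$$
Hence $f\cdot e$ annihilates them as well.

Let $w_0\in H^1_{loc}$ be the Newtonian potential of $f$, so that $\Delta w_0=f$ and $\operatorname{div}w_0=0$. Its expansion at infinity in spherical harmonics vanishes. Therefore $w_0=0$ outside a large ball, and by analyticity in all of $\mathbb R^d\setminus K$. This is (7.1) with $q_0=q$. ∎

**Remark 3.** A field of the form (7.1) is orthogonal to all rigid motions. Under H-2, case (ii) thus occurs whenever $u_d$ has nonzero momentum or nonzero angular momentum. In case (ii), $\mathcal J$ has no minimizer among connected admissible domains with a smooth piece of moving wall. The cylinder $C$ can be arbitrarily small, so the improvement respects any inactive bound on the volume.

### 7.2. Example

In a round cavity, condition (6.1) can hold with a nonzero control. Let $D$ be the unit ball, $\Sigma=\partial D$, and let $\Omega$ be the concentric ball of radius $R>1$. Let $\varrho(x)$ be the rotation field $(-x_2,x_1)$, with third component zero if $d=3$. For radial functions $U$,
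$$\operatorname{div}(U\varrho)=0,\qquad\Delta(U\varrho)=(LU)\varrho,\qquad L=\partial_r^2+\frac{d+1}{r}\,\partial_r .$$

Let $\vartheta_1$ solve $L\vartheta=-i\sqrt\beta\,\vartheta$ with $\vartheta_1(1)=1$ and $\vartheta_1'(1)=0$. Since
$$\big(r^{d+1}\operatorname{Re}(\overline{\vartheta_1}\vartheta_1')\big)'=r^{d+1}|\vartheta_1'|^2\ge0,$$
we have $|\vartheta_1|\ge1$ for $r\ge1$. The asymptotics of Bessel functions then give $\vartheta_1\sim c\,r^{-(d+1)/2}e^{\lambda r}$, with $c\ne0$, $\lambda^2=-i\sqrt\beta$ and $\operatorname{Re}\lambda>0$. As $\lambda$ is not real, we can choose $R>1$ with $\operatorname{Re}\vartheta_1(R)=0$.

Let $\vartheta_2=U+i\sqrt\beta\,W$ solve the same equation on $[1,R]$, with $\vartheta_2(R)=0$ and $\vartheta_2'(R)=1$. Then
$$LU=\beta W,\qquad-LW=U,\qquad U(R)=W(R)=W'(R)=0 .$$
The Wronskian identity gives $\vartheta_2'(1)=R^{d+1}\vartheta_1(R)$, so $U'(1)=0$.

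Continue $U$ as a constant for $r<1$. Continue $W$ as a $C^1$ solution of $-LW=U$ down to $r=1/2$, and then smoothly so that it vanishes near the origin. The field $u_d=(U+LW)\varrho$, extended by zero outside $\Omega$, is supported in $\{|x|\le1/2\}$.

For this desired state, $u=U\varrho$, $w=W\varrho$ and $p=q=0$ solve (2.2). The optimal control is nonzero, and (6.1) holds on the whole wall. By Theorem 1, no local enlargement lowers the cost. We do not claim that this chamber is also optimal with respect to reductions.

## 8. Conclusion

When the desired state vanishes near the moving wall and the volume is free, optimality of a smooth control chamber requires a constant adjoint pressure. The shape gradient does not detect this condition. Under H-2, it excludes every smooth piece of moving wall, unless the control is useless for all chambers.

The proof uses a pocket whose volume is large compared with the gain in (5.2). It therefore does not cover an active volume constraint, a volume penalty, or a desired state which is nonzero near the moving wall, as in the numerical examples of Abdelbari et al. (2020). Whether the infimum is attained by a chamber with a nowhere smooth wall remains open.
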